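# Physical realizability of spatio-temporal transfer functions by stable translation invariant networks of linear quantum stochastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transfer function of a translation invariant linear quantum network on $\mathbb Z^\nu$ is known to be $(J,J)$-unitary. We solve the converse problem for stable networks with equally many inputs and outputs. A square $(J,J)$-unitary function with a stable classical realization determines a vector bundle over the torus of spatial frequencies. It is the transfer function of a stable quantum network if and only if this bundle is trivial. For $\nu\le4$, this amounts to the vanishing of explicit winding numbers. We give a planar example of range one which lies at distance at least $2$ from the transfer function of every stable local network with invertible feedthrough, translation invariant or not.

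We then consider functions with a finite range classical realization, assumed minimal if $\nu\ge3$. If the winding numbers vanish, $N_\nu$ parallel copies of such a function have an exact finite range quantum realization, where $N_\nu$ depends only on the dimension. One copy suffices on the line but not in the plane. In the passive case, some number of copies always has a passive finite range realization.

*Keywords:* linear quantum stochastic network; translation invariance; physical realizability; Chern number; finite range interaction; spectral factorization.

*AMS Subject Classification:* 81S25, 81Q93, 93B15, 47B35, 19L64, 11E39, 14P10.

## 1. Introduction

Periodic arrays of coupled resonators shape the spatial and temporal spectra of the fields they scatter. It is natural to design such an array by first choosing its response and then looking for a Hamiltonian and field couplings which produce it. The second step needs a description of the attainable responses.

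For linear quantum stochastic systems with finitely many modes, physical realizability (PR) was expressed by state-space equations in [1]. Shaiju and Petersen [2] showed that, apart from a convention on the feedthrough matrix, these equations amount to $(J,J)$-unitarity of the transfer function; see [3] for the underlying linear algebra. This equivalence allows coherent filters and controllers to be designed in the frequency domain, as in [4].

Vladimirov and Petersen [5], continuing [6], considered networks on $\mathbb Z^\nu$ with block Toeplitz coefficients. They derived the PR equations, proved that these imply $(J,J)$-unitarity of the spatio-temporal transfer function, and analysed the risk-sensitive performance of stable networks. Their calculus works at each spatial frequency separately, as in classical spatially invariant control [7]. One might expect the converse implication to follow in the same way.

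We show that it does not, and determine what is missing. The finite-dimensional theorem gives a commutation matrix at each spatial frequency. A network of oscillators attached to lattice sites needs this matrix to be constant. Making it constant meets a topological obstruction, and doing so with finite range couplings meets an arithmetic one. For square transfer functions and stable networks, our results are as follows.

* A $(J,J)$-unitary function with a stable classical realization is physically realizable exactly when a certain vector bundle is trivial. The Chern numbers of this bundle are integrals of the transfer function (Theorems 1 and 2).
* In the plane, a nonzero Chern number also prevents approximate realization, even by networks without translation invariance (Theorem 3).
* Suppose the classical realization has finite range, and is minimal if $\nu\ge3$. Then a number of parallel copies depending only on $\nu$ removes the arithmetic obstruction (Theorem 4).
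* Under the corresponding assumptions, a passive function has an exact passive finite range realization after finitely many copies, in every dimension (Theorem 5).

Vector bundles and modules have long been used for classical systems with parameters [8, 9]. Theorem 1 is a relative of the topological Levinson theorems [10], and the necessity in Theorem 2 is akin to the sum rule for Chern numbers of bosonic bands [11].

The difficulty with finite range is that a positive trigonometric polynomial in several variables has a rectangular polynomial spectral factor [12], but usually no square one. A factor must also keep the dynamics polynomial. We deal with the second problem by adapting Zarhin's trick for abelian varieties [13]. For the first, we combine Schmüdgen's theorem [14] on a spectral variety with anticommuting matrices. The uniform bound on the number of copies also uses the Laurent extension theorem of $L$-theory [15], which was applied to quantum cellular automata in [16].

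Section 2 fixes the setting. Sections 3 and 4 construct the bundle and compute its Chern numbers. Section 5 gives the realizability criterion, and Section 6 treats the planar obstruction. Sections 7 and 8 deal with finite range and passive networks, and Section 9 concludes. The appendices contain two factorization lemmas and the longest proof.

## 2. Translation Invariant Networks and Admissible Transfer Functions

Following [5], each site $j\in\mathbb Z^\nu$ carries a vector $X_j$ of internal variables and $m$-dimensional input and output fields $W_j$, $Y_j$, with $m$ even. The canonical commutation relations (CCRs) are
$$
[X_j,X_k^{\rm T}]=2i\delta_{jk}\Theta,\qquad [{\rm d}W_j,{\rm d}W_k^{\rm T}]=2i\delta_{jk}J\,{\rm d}t .
$$
Here $\Theta$ is a nonsingular real antisymmetric matrix, and
$$
J=J_m=\mathbf J\otimes I_{m/2},\qquad \mathbf J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
$$
The dynamics are
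$$
{\rm d}X=AX\,{\rm d}t+B\,{\rm d}W,\qquad {\rm d}Y=CX\,{\rm d}t+D\,{\rm d}W,
$$
with real block Toeplitz coefficients.

We identify a block Toeplitz matrix with its symbol, such as $A(\sigma)=\sum_\ell e^{-i\ell^{\rm T}\sigma}A_\ell$ for $\sigma\in\mathbb T^\nu$. A symbol is *summable* if its coefficients are absolutely summable. It is *real* if its coefficients are real, that is, $A^\sharp=A$, where $A^\sharp(\sigma)=\overline{A(-\sigma)}$.

A symbol has *finite range* if it is a Laurent polynomial in $z_j=e^{-i\sigma_j}$. We write $\mathcal R=\mathbb R[z^{\pm1}]$ and $\mathcal R_{\mathbb C}=\mathbb C[z^{\pm1}]$. Both rings carry the involution $*$ given by complex conjugation on the torus.

A complex symbol is $Z=Z_1+iZ_2$ with real symbols $Z_1,Z_2$. Its *real form* is
$$
\rho(Z)=I_2\otimes Z_1+\mathbf J\otimes Z_2 .
$$
The map $\rho$ preserves products and adjoints. A constant unitary change of basis takes $\rho(Z)$ to $Z\oplus Z^\sharp$.

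By [5, Theorem 1], the CCRs are preserved if and only if
$$
A\Theta+\Theta A^*+BJB^*=0,\qquad \Theta C^*+BJD^*=0,\qquad DJD^*=J. \tag{1}
$$
A *quantum network* is a real summable quadruple $(A,B,C,D)$ which satisfies (1) with a constant $\Theta$ as above. It is *stable* if $A(\sigma)$ is Hurwitz for all $\sigma$. Its coupling and energy matrices are given by $\mathcal M^*=\frac12\Theta^{-1}B$ and $\frac12\Theta^{-1}A-\mathcal M^*J\mathcal M$. They have finite range if the quadruple does.

The transfer function and its conjugate are
$$
F(\sigma,s)=C(\sigma)(sI-A(\sigma))^{-1}B(\sigma)+D(\sigma),\qquad F^\diamond(\sigma,s)=F(\sigma,-\bar s)^*. \tag{2}
$$
A *classical realization* of $F$ is any real summable quadruple which satisfies (2) and has $A(\sigma)$ Hurwitz for all $\sigma$. It is *minimal* if it is controllable and observable at every $\sigma$.

**Definition.** An $(m\times m)$-valued function $F$, not constant in $s$, is *admissible* if it has a classical realization and
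$$
FJF^\diamond=J. \tag{3}
$$
It is *physically realizable* if it is the transfer function of a stable quantum network.

Physically realizable functions are admissible by [5, Theorem 2]. By $N$ *parallel copies* of $F$ we mean $I_N\otimes F$. Their field CCR matrix $I_N\otimes J$ is $J_{Nm}$ up to the order of channels.

## 3. Canonical Realization and Its Positive Bundle

We first record the finite-dimensional theory [2, 3] in the form needed below.

**Lemma 1.** *Let $(A,B,C,D)$ be complex matrices with $A$ Hurwitz and square transfer function $F$. Let $\Theta$ solve the first equation in (1). The following are equivalent:*

*(a) the realization is minimal and (3) holds;*

*(b) $\Theta$ is nonsingular and all of (1) holds.*

*In this case,*
$$
C\Theta=-DJB^*,\qquad \Theta^{-1}B=-C^*J^{-1}D,\qquad \Theta^{-1}A\Theta=-A^*+C^*J^{-1}DJB^*, \tag{4}
$$
$$
\det F(s)=\det D\,\frac{\det(sI+A^*)}{\det(sI-A)}. \tag{5}
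$$
*The same statements hold with $I$ in place of $J$.*

*Proof.* Since $BJB^*=(sI-A)\Theta-\Theta(sI+A^*)$,
$$
FJF^\diamond=DJD^*+C(sI-A)^{-1}(\Theta C^*+BJD^*)-(C\Theta+DJB^*)(sI+A^*)^{-1}C^*. \tag{6}
$$
Assume (a). The last two terms have poles in opposite half-planes, so each vanishes, and observability gives (1). If $\Theta x=0$, then $B^*x=0$ by the second equation, and $\Theta A^*x=0$ by the first. Controllability forces $\ker\Theta=0$.

Assume (b). Then (6) gives (3), and rearranging (1) gives (4) and
$$
\Theta^{-1}A+A^*\Theta^{-1}+C^*J^{-1}C=0 .
$$
This Lyapunov equation and the one in (1) have nonsingular solutions. Their integral representations therefore imply observability and controllability. Finally, $A-BD^{-1}C=-\Theta A^*\Theta^{-1}$ gives (5). $\square$

Let $F$ be admissible, and regard $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$ as a circle. The function $F(\sigma,i\lambda)$ is continuous and invertible on $\mathbb T^\nu\times\overline{\mathbb R}$. By (5), the McMillan degree of $F(\sigma,\cdot)$ is the absolute value of the winding number of its determinant. It is therefore a constant $n$, which we call the *degree* of $F$.

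Let $h_j=CA^jB$ be the Markov parameters of $F$, and put
$$
\mathcal H=(h_{j+k})_{0\le j,k<n},\qquad \mathcal H_1=(h_{j+k+1})_{0\le j,k<n}.
$$
The matrix $\mathcal H(\sigma)$ has rank $n$ everywhere, so its range is a vector bundle $E\subset\mathbb T^\nu\times\mathbb C^{mn}$.

For any realization, write $\mathcal O$ for the column of blocks $C,CA,\dots,CA^{n-1}$. If the realization is minimal at $\sigma$, then $\mathcal O$ identifies its state space with $E(\sigma)$. Under this identification, $A$ becomes $\mathcal H_1\mathcal H^+$, where $^+$ denotes the pseudoinverse. The matrix $B$ becomes the first block column of $\mathcal H$, and $C$ becomes the first block coordinate. We call this the *canonical realization* on $E$. Its CCR matrix is
$$
\Theta_F=\mathcal O\Theta\mathcal O^*=\int_0^\infty \mathcal Oe^{tA}B\,J\,(\mathcal Oe^{tA}B)^*\,{\rm d}t .
$$
The integral involves only the impulse response and its derivatives. It can thus be computed from any classical realization.

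Summable symbols form an inverse closed Banach algebra by Wiener's lemma, so they admit holomorphic functional calculus. Since the ranks are constant, all the symbols just defined are real and summable.

By Lemma 1, the Hermitian matrix $i\Theta_F$ has range $E$. Let $\Pi_F$ be its positive spectral projection, which is also summable. We call
$$
E_+(F)=\operatorname{ran}\Pi_F
$$
the *positive bundle* of $F$. Since $(i\Theta_F)^\sharp=-i\Theta_F$, the negative spectral projection is $\Pi_F^\sharp$. Hence $n$ is even and $E_+(F)$ has rank $n/2$.

Continuously congruent Hermitian forms have isomorphic positive bundles. Therefore, *for any minimal classical realization, $E_+(F)$ is isomorphic to the positive spectral bundle of $i\Theta(\sigma)$.*

## 4. Winding Numbers in the Spatio-Temporal Frequency Domain

Let $\Sigma$ be an invertible Hermitian matrix with positive spectral projection $\Pi$. For $g$ satisfying $g\Sigma g^*=\Sigma$, define
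$$
g_+=\Pi g\Pi+I-\Pi .
$$
If $x=\Pi x$, then
$$
x^*\Sigma x=(g^*x)^*\Sigma(g^*x)\le\|\Sigma\|\,|\Pi g^*x|^2. \tag{7}
$$
Thus $g_+$ is invertible, and $\|g_+^{-1}\|\le1$ when $\Sigma^2=I$.

With $\Sigma=iJ$, this produces an invertible function $F_+$ on $\mathbb T^\nu\times\overline{\mathbb R}$ from $F(\sigma,i\lambda)$. For a set $K\subset\{1,\dots,\nu\}$ of size $2k\ge2$, let $\mathbb T^K$ be the corresponding coordinate subtorus. The *winding numbers* of $F$ are
$$
w_K(F)=\frac{k!}{(2k+1)!\,(2\pi i)^{k+1}}\int_{\mathbb T^K\times\overline{\mathbb R}}\operatorname{Tr}\big((F_+^{-1}{\rm d}F_+)^{2k+1}\big). \tag{8}
$$
These standard integrals are homotopy invariants of $F_+$ and are additive under direct sums. If $F_+$ is only continuous, they are defined by smooth approximation.

Put $b(\lambda)=(i\lambda-1)/(i\lambda+1)$. This function runs once around the unit circle.

**Theorem 1.** *Let $F$ be admissible. Then $F_+\oplus I$ is homotopic, through invertible functions on $\mathbb T^\nu\times\overline{\mathbb R}$, to*
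$$
D_+\oplus(b\Pi_F+I-\Pi_F). \tag{9}
$$
*Up to a sign fixed by the orientations, $w_K(F)$ is the Chern character of $E_+(F)$ evaluated on $\mathbb T^K$.*

*Proof.* We move the damping of the internal modes from the given channels to auxiliary ones. Take the canonical realization, with CCR matrix $\Theta$ on $E$. For $0\le t\le1$, put $c=\sqrt{2(1-t^2)}$ and
$$
A_t=t^2A-(1-t^2)I,\quad B_t=\begin{bmatrix}tB&cI\end{bmatrix},\quad C_t=\begin{bmatrix}tC\\-cI\end{bmatrix},\quad D_t=D\oplus I. \tag{10}
$$
The input and output space is now $\mathbb C^m\oplus E$. Each $A_t$ is Hurwitz, and (1) holds with $J\oplus\Theta$ in place of $J$.

By (6), the transfer functions $F_t(\sigma,i\lambda)$ preserve $\Sigma=i(J\oplus\Theta)$. They are jointly continuous, with $F_1=F\oplus I$ and $F_0=D\oplus bI$. The functions $(F_t)_+$, extended by the identity on $E^\perp$, form the required homotopy.

The block $D_+$ does not depend on $\lambda$ and contributes nothing to (8). For the other block $u=b\Pi+I-\Pi$, we may assume that $\Pi=\Pi_F$ is smooth. Then
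$$
u^{-1}{\rm d}u=b^{-1}{\rm d}b\,\Pi+\eta,\qquad \eta=(b-1)u^{-1}{\rm d}\Pi,\qquad \eta^2=b^{-1}(b-1)^2({\rm d}\Pi)^2 .
$$
The integrand in (8) is therefore
$$
(2k+1)\,b^{-k-1}(b-1)^{2k}\,{\rm d}b\ \operatorname{Tr}\big(\Pi({\rm d}\Pi)^{2k}\big).
$$
The integral of $b^{-k-1}(b-1)^{2k}{\rm d}b$ is $\pm2\pi i\binom{2k}{k}$. This leaves
$$
\pm\frac1{k!\,(2\pi i)^k}\int_{\mathbb T^K}\operatorname{Tr}\big(\Pi({\rm d}\Pi)^{2k}\big),
$$
which is the Chern character. $\square$

## 5. A Criterion of Physical Realizability

**Theorem 2.** *An admissible function $F$ of degree $n$ is physically realizable if and only if $E_+(F)$ is trivial. The condition*
$$
w_K(F)=0\quad\text{for all }K \tag{11}
$$
*is always necessary. It is sufficient if $\nu\le4$ or $n\ge\nu$.*

*If $F$ is physically realizable and has a classical realization with exponentially decaying coefficients, the quantum network can be chosen with the same property.*

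*Proof.* A stable quantum network is minimal by Lemma 1. Its CCR matrix is constant, so $E_+(F)$ is trivial. Theorem 1 then gives (11).

Conversely, suppose that $E_+(F)$ is trivial. Approximate a continuous frame by a trigonometric polynomial $V_1$, closely enough for $V_2=\Pi_FV_1$ to be a frame. Put
$$
V=V_2\,(V_2^*\,i\Theta_FV_2)^{-1/2}.
$$
This symbol is summable, $V^\sharp$ is a frame of the negative bundle, and
$$
\begin{bmatrix}V&V^\sharp\end{bmatrix}^*i\Theta_F\begin{bmatrix}V&V^\sharp\end{bmatrix}=I\oplus(-I).
$$
Define $T$ by $T^*=\begin{bmatrix}V+V^\sharp& i(V^\sharp-V)\end{bmatrix}$. Then $T$ is real and summable, and it maps $E$ isomorphically onto $\mathbb C^n$, with inverse $T^+$. The matrix $T\Theta_FT^*$ is constant, real, antisymmetric and nonsingular.

If $(A,B,C,D)$ is the canonical realization, then $(TAT^+,TB,CT^+,D)$ is a stable quantum network with this CCR matrix. Every step preserves real analyticity of symbols, which is equivalent to exponential decay.

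It remains to derive triviality from (11). The group $K^0(\mathbb T^\nu)$ is torsion free, so (11) and Theorem 1 make $E_+(F)$ stably trivial. A stably trivial complex bundle of rank $n/2$ over $\mathbb T^\nu$ is trivial if $n\ge\nu$ or $n=2$; see [17]. For $\nu\le4$, one of these cases always occurs. $\square$

Every complex bundle of positive rank arises as a positive bundle. Indeed, for a smooth nonzero orthogonal projection $P(\sigma)$, the real form of $I-2P/(s+1)$ is admissible, and its positive bundle is $\operatorname{ran}P^\sharp$. Thus the criterion cannot be replaced by a weaker condition on the bundle.

## 6. A Planar Example and Networks without Translation Invariance

**Example 1.** Let $\nu=2$ and
$$
\beta=1+z_1+z_2-z_1z_2,\qquad
\Xi=\begin{bmatrix}z_1-z_1^{-1}&\beta\\-\beta^*&z_2-z_2^{-1}\end{bmatrix}.
$$
Matrices of this kind occur as boundary forms of Clifford cellular automata [18]. We have $\Xi^*=-\Xi$ and
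$$
\beta\beta^*=4-(z_1-z_1^{-1})(z_2-z_2^{-1})=4+4\sin\sigma_1\sin\sigma_2 .
$$
Hence $\det\Xi=4$, and $\Xi^{-1}$ also has range one in each coordinate. Consider
$$
F(\sigma,s)=\frac1{s+1}\begin{bmatrix}sI_2&\Xi\\ \Xi^{-1}&sI_2\end{bmatrix}. \tag{12}
$$
It has the classical realization
$$
A=-I_2,\qquad B=\begin{bmatrix}I_2&-\Xi\end{bmatrix},\qquad C=\begin{bmatrix}-I_2\\ \Xi^{-1}\end{bmatrix},\qquad D=I_4,
$$
which satisfies (1) with $\Theta=\Xi(\sigma)$. By Lemma 1, $F$ is admissible and this realization is minimal.

The traceless part of $i\Xi$ corresponds to the nowhere vanishing vector $(i\beta,\ \sin\sigma_1-\sin\sigma_2)\in\mathbb C\times\mathbb R$. It points along the positive real axis only at $\sigma=(\pi/2,-\pi/2)$. There, the partial derivatives of $\beta$ are $-1+i$ and $1+i$, which are independent over $\mathbb R$.

The normalised vector is thus a map of degree $\pm1$ onto the sphere, and the positive bundle has Chern number $\pm1$. So **the function (12) is not physically realizable.**

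Spatial inhomogeneity does not help. Let $\mathfrak A$ be the $C^*$-algebra of norm limits of bounded finite range operators on $\ell^2(\mathbb Z^2)$. A *stable local network* is a quadruple of real matrices over $\mathfrak A$ such that (1) holds with on-site CCR matrices, and the spectrum of $A$ lies in the open left half-plane. The number of modes per site is arbitrary, and no translation invariance is required.

**Theorem 3.** *Let $\nu=2$, and let $F$ be admissible with $w_{\{1,2\}}(F)\ne0$. Let $F'$ be the transfer function of a stable local network with the same channels and an invertible feedthrough operator. Then*
$$
\sup_{\lambda\in\mathbb R}\|F'(i\lambda)-F(\cdot,i\lambda)\|\ge2
$$
*in the operator norm on $\ell^2$. The constant $2$ cannot be increased.*

*Proof.* Apply the deformation (10) to the local network. By (7), the operators $(F'_t)_+$ are right invertible. They are invertible at $\lambda=\infty$, because invertibility of $D'$ gives $D'^*JD'=J$ as well. By norm continuity, they are invertible for all $t$ and $\lambda$. Thus (9) holds for $F'$, with an on-site projection $\Pi'$ in place of $\Pi_F$.

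Suppose that the supremum is less than $2$. The inverses of $F_+$ and $F'_+$ have norm at most $1$. Every point of the segment between them is at distance less than $1$ from an endpoint, and so is invertible. Hence $F_+$ and $F'_+$ are homotopic loops.

Multiply the loops in all these homotopies by the inverses of their values at $\lambda=\infty$. This shows that $b\Pi_F+I-\Pi_F$ and $b\Pi'+I-\Pi'$ are stably homotopic as based loops. By Bott periodicity [19], $[\Pi_F]=[\Pi']$ in $K_0(\mathfrak A)$.

Let $U$ be multiplication by $(j_1+ij_2)/|j|$, with value $1$ at the origin. It commutes with $\mathfrak A$ modulo compact operators. Hence
$$
\Pi\mapsto\operatorname{ind}(\Pi U\Pi+I-\Pi)
$$
defines a homomorphism on $K_0(\mathfrak A)$. It vanishes on $\Pi'$, which commutes with $U$. On a translation invariant projection it equals the Chern number up to sign [20]. This contradicts Theorem 1.

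For sharpness, replace $\Xi$ in (12) by $\Xi(\Xi^*\Xi)^{-1/2}$. The positive bundle is unchanged, and $F(\sigma,i\lambda)$ becomes unitary. Its distance from the response $b(\lambda)I_4$ of uncoupled cavities is at most $2$. $\square$

## 7. Finite Range Realization of Parallel Copies

The change of variables in Theorem 2 generally destroys finite range. This cannot always be avoided.

**Example 2.** Let $\nu=2$ and $a=3+\sin\sigma_1+\sin\sigma_2$. Let $F$ be the real form of $(s-a)/(s+a)$, so that $n=m=2$. It has a finite range classical realization. It is also physically realizable, with $A=-\rho(a)$, $B=-C=\rho(\sqrt{2a})$, $D=I$ and $\Theta=J$.

Suppose that a stable finite range quantum network realizes $F$. By (4), its first Markov parameter is $CB=-JB^*\Theta^{-1}B$. Taking determinants gives
$$
aa^\sharp={\rm const}\cdot gg^*,\qquad g=\det B\in\mathcal R .
$$
Up to a unit, $a$ is a monic quadratic polynomial in $z_1$ with discriminant
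$$
(z_2-z_2^{-1}-4i)(z_2-z_2^{-1}-8i).
$$
The discriminant has simple roots, so $a$ is prime in $\mathcal R_{\mathbb C}$. Since $a=a^*$, it divides both $g$ and $g^*$. It then divides $a^\sharp=6-a$, which is impossible.

Adding an uncoupled on-site cavity with its own channels gives the same contradiction with $n=m=4$.

Unlike the winding numbers, this obstruction disappears after a bounded number of copies.

**Theorem 4.** *For each $\nu$ there is an integer $N_\nu$ with the following property. Let $F$ be admissible and have a finite range classical realization, assumed minimal if $\nu\ge3$. Then the following are equivalent:*

*(a) all winding numbers of $F$ vanish;*

*(b) $I_N\otimes F$ is physically realizable for some $N\ge1$;*

*(c) $I_{N_\nu}\otimes F$ is the transfer function of a stable finite range quantum network.*

*One can take $N_1=1$ and $N_2=4$. If $\nu=2$ and $n\ge4$, two copies suffice in (c), while one does not in general.*

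The proof is in Appendix C. It starts from the identities (4). Although $\Theta(\sigma)$ is only rational, both $(A,B,C)$ and $(\Theta^{-1}A\Theta,\Theta^{-1}B,C\Theta)$ are polynomial realizations. The following version of Zarhin's trick [13] combines them so that the denominators cancel.

**Lemma 2.** *Let $\mathcal B$ be $\mathcal R_{\mathbb C}$, or the localization of $\mathcal R$ at a $*$-invariant prime. Let $\Theta=\epsilon\Theta^*$, with $\epsilon=\pm1$, be a nonsingular $(n\times n)$-matrix over its field of fractions. Let $S$ be an $(M\times M)$-matrix over $\mathcal B$ with $SS^*=S^*S=\gamma I$. Suppose that $(1+\gamma)\Theta$ and $(1+\gamma)\Theta^{-1}$ have entries in $\mathcal B$.*

*Then there is a nonsingular $T$ such that $H=T(I_{2M}\otimes\Theta)T^*$ is invertible over $\mathcal B$. Moreover,*
$$
T(I\otimes A)T^{-1},\qquad T(I\otimes B),\qquad (I\otimes C)T^{-1}
$$
*have entries in $\mathcal B$ whenever $A$, $B$, $C$, $\Theta^{-1}A\Theta$, $\Theta^{-1}B$ and $C\Theta$ do.*

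*Proof.* Put
$$
G=\begin{bmatrix}I&0\\ \frac12S^*&I\end{bmatrix}\begin{bmatrix}I&S\\0&I\end{bmatrix},\qquad
T=\begin{bmatrix}I&0\\0&I_M\otimes\Theta^{-1}\end{bmatrix}(G\otimes I_n).
$$
Multiplying out gives
$$
H=\begin{bmatrix}(1+\gamma)I_M\otimes\Theta&\frac\epsilon2(3+\gamma)S\otimes I_n\\[2pt] \frac12(3+\gamma)S^*\otimes I_n&\frac\epsilon4(1+\gamma)(4+\gamma)I_M\otimes\Theta^{-1}\end{bmatrix}.
$$
Its entries lie in $\mathcal B$. Since $\det G=1$,
$$
\det H=(\det\Theta\,\det\Theta^*)^{-M}(\det\Theta)^{2M}=\pm1 .
$$
The three transformed matrices are
$$
(I_M\otimes A)\oplus(I_M\otimes\Theta^{-1}A\Theta),
$$
$$
\big((I_M\otimes B)\oplus(I_M\otimes\Theta^{-1}B)\big)(G\otimes I),\qquad
(G^{-1}\otimes I)\big((I_M\otimes C)\oplus(I_M\otimes C\Theta)\big).
$$
Their entries lie in $\mathcal B$. $\square$

**Remark.** Stability and the absence of discarded outputs are both essential for the topological obstruction. The congruence by
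$$
\begin{bmatrix}I&I\\ \Theta^{-1}&-\Theta^{-1}\end{bmatrix}
$$
makes $\Theta\oplus(-\Theta)$ constant. Thus (12) can be realized by adding an undamped, decoupled band with CCR matrix $-\Xi$.

Alternatively, let $Q=I_{m/2}\oplus(-I_{m/2})$. The mirror function $QFQ$ has CCR matrix $-\Theta$. For a minimal finite range realization of $F$, the same congruence and (4) give a stable finite range network for $F\oplus QFQ$. This network generally involves squeezing, even if $F$ is passive.

## 8. Passive Networks

A passive network is written in terms of annihilation operators alone. It is a complex quadruple which satisfies (1) with $J=I$ and $\Theta=I$:
$$
A+A^*+BB^*=0,\qquad C=-DB^*,\qquad DD^*=I. \tag{13}
$$
Its real form is a quantum network with CCR matrix $\rho(iI)$. Its complex transfer function $f$ satisfies $ff^\diamond=I$.

**Theorem 5.** *Let a square function $f$ satisfy $ff^\diamond=I$. Suppose that it has a realization over $\mathcal R_{\mathbb C}$ with $A(\sigma)$ Hurwitz for all $\sigma$, assumed minimal if $\nu\ge3$. Then, for some $N$, the function $I_N\otimes f$ is the transfer function of a stable passive finite range network.*

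*Proof.* For $\nu\le2$, Step 1 of Appendix C, carried out over $\mathcal R_{\mathbb C}$, provides a minimal finite range realization. So we may assume minimality in all cases.

Apply Lemma 1 with $J=I$. Now $\Theta$ is the controllability Gramian, and it is positive definite. By Cramer's rule, $\Theta$ and $\Theta^{-1}$ are rational, with denominators which do not vanish on the torus. Choose a trigonometric polynomial $d>1$ such that $d\Theta^{\pm1}$ have finite range.

Lemma 3 of Appendix A, applied to the scalar $\gamma=d-1$, gives a Hermitian $S$ with $S^2=\gamma I$. Lemma 2 and (4) then give a finite range realization of $I_{2M}\otimes f$. Its Gramian $H$ is positive definite and invertible over $\mathcal R_{\mathbb C}$.

By Lemma 3 again, $I_{M'}\otimes H=L^2$ with $L$ Hermitian and of finite range. The inverse $L^{-1}=L(I\otimes H^{-1})$ also has finite range. Take $M'$ copies of the realization and change the state variables by $L^{-1}$. The result has finite range and identity Gramian, so it satisfies (13). $\square$

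In particular, the winding numbers vanish automatically in this case. This agrees with the topological triviality of bands spanned by compactly supported functions [21].

The same argument solves an inverse problem for band structures.

**Corollary.** *Let $p(\sigma,\lambda)$ be monic in $\lambda$, with real-valued trigonometric polynomials as coefficients. Suppose that its roots are real and simple for every $\sigma\in\mathbb T^\nu$. Then*
$$
p(\sigma,\lambda)^N=\det(\lambda I-\Omega(\sigma))
$$
*for some $N$ and some Hermitian finite range symbol $\Omega$.*

*Proof.* Let $A$ be the matrix of multiplication by $\lambda$ on $\mathcal R_{\mathbb C}[\lambda]/(p)$ in the monomial basis. Let $\Theta^{-1}$ be the Hankel matrix of the power sums of the roots. It has finite range and is positive definite, and $\Theta^{-1}A\Theta=A^*$.

The proof of Theorem 5, with $B=0$ and $C=0$, gives $T$ such that $T(I_N\otimes\Theta)T^*=I$ and $\Omega=T(I_N\otimes A)T^{-1}$ has finite range. The identity $A\Theta=\Theta A^*$ makes $\Omega$ Hermitian. $\square$

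The range of $\Omega$ is not bounded here. For linear pencils, Kummer [22] obtains a representation with an additional factor, and a power alone does not suffice in general [23].

## 9. Conclusion

For stable networks with equally many inputs and outputs, $(J,J)$-unitarity of a classically realizable function characterises physical realizability on the line, but not in the plane. The missing condition is the triviality of the positive bundle. In dimensions up to four, it is tested by the integrals (8). A frequency-domain design of such a planar network must respect this condition, since violating it causes an error of at least $2$.

Finite range imposes a further, arithmetic condition. It is removed by a number of copies depending only on the dimension, and, with possibly more copies, by passive means in the passive case.

We have not treated networks with fewer outputs than inputs. Our finite range results assume a minimal classical realization when $\nu\ge3$. They give no bound on the resulting range, or on the number of copies in Theorem 5.

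## Appendix A. Square Spectral Factors for Multiples of a Matrix

For every $l$ there are constant Hermitian matrices $\Gamma_1,\dots,\Gamma_l$ of order $2^l$ with
$$
\Gamma_j\Gamma_k+\Gamma_k\Gamma_j=2\delta_{jk}I .
$$
We also use the following case of Schmüdgen's theorem [14]. A real polynomial which is strictly positive on a compact real algebraic set $\{g_1=\dots=g_r=0\}$ is a sum of squares modulo the ideal $(g_1,\dots,g_r)$.

**Lemma 3.** *Let $\Sigma=\Sigma^*=\Sigma^{-1}$ be constant, and let $H=H^*$ be a matrix over $\mathcal R_{\mathbb C}$. Suppose that $H(\sigma)\Sigma$ has no eigenvalues in $(-\infty,0]$ for any $\sigma$. Then*
$$
I_M\otimes H=L(I_M\otimes\Sigma)L^*
$$
*for some $M$ and some square matrix $L$ over $\mathcal R_{\mathbb C}$. If $\Sigma=I$, then $L$ can be taken Hermitian.*

*Proof.* Put $Z=H\Sigma$. Since $Z^*=\Sigma Z\Sigma$, the characteristic polynomial $\chi(\sigma,\lambda)$ of $Z$ has real-valued coefficients. Write it as a real polynomial in $\lambda$, $c_j=\cos\sigma_j$ and $s_j=\sin\sigma_j$.

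The equations $c_j^2+s_j^2=1$ and $(\lambda-1)\chi=0$ define a nonempty compact real algebraic set on which $\lambda>0$. Hence $\lambda=\sum_{j=1}^lf_j(\sigma,\lambda)^2$ modulo these equations, with real polynomials $f_j$. By the Cayley–Hamilton theorem,
$$
Z=\sum_jZ_j^2,\qquad Z_j=f_j(\sigma,Z).
$$
The matrices $Z_j$ commute and satisfy $Z_j\Sigma=\Sigma Z_j^*$. Therefore $L=\sum_j\Gamma_j\otimes Z_j$ satisfies $L^2=I\otimes Z$, and
$$
L(I\otimes\Sigma)L^*=L^2(I\otimes\Sigma)=I\otimes H. \qquad\square
$$

## Appendix B. CCR Matrices with Finite Range Inverses

We use three classical results.

**(W)** [24] Let a field be finitely generated of transcendence degree one over $\mathbb R$. A nondegenerate quadratic form of dimension at least three over it has a nontrivial zero if it is indefinite for every ordering. The condition is vacuous if there are no orderings.

**(L)** The Witt group $L_2(\mathcal R)$ of invertible skew Hermitian matrices over $\mathcal R$ is torsion free. Indeed, finitely generated projective modules over Laurent polynomial rings over a field are free [25]. So, by [15], adjoining a Laurent variable replaces $L_j$ by $L_j\oplus L_{j-1}$. The groups $L_j(\mathbb R)$ are $\mathbb Z$ or $0$.

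**(C)** [26, Chapter VI] If $k\ge\nu+2$ and $H\oplus J_{2l}$ is congruent over $\mathcal R$ to $J_{2k}\oplus J_{2l}$, then $H$ is congruent to $J_{2k}$. This is a case of the Bak–Bass cancellation theorem.

**Lemma 4.** *Let $H=-H^*\in GL_{2k}(\mathcal R)$, and let the positive bundle of $iH$ be stably trivial. If $\nu=1$ or $k\ge\nu+2$, then $H$ is congruent over $\mathcal R$ to $J_{2k}$.*

*Proof.* The matrix $iH$ has signature $(k,k)$, as is seen at $\sigma=0$.

*The case $\nu=1$.* Put $\tau=z-z^{-1}$ and $t=z+z^{-1}$. Then $q(x)=\tau^{-1}x^*Hx$, for $x\in\mathbb R(z)^{2k}$, is a quadratic form of dimension $4k$ over $\mathbb R(t)$. For $|t|<2$ it is indefinite because $iH$ is. For $|t|>2$ it is indefinite because $q(\tau x)=-(t^2-4)q(x)$.

By (W), there is $x\ne0$ with $x^*Hx=0$. Since $\mathcal R$ is a principal ideal domain, we can take $x\in\mathcal R^{2k}$ with coprime entries, and find $y$ with $x^*Hy=1$. Replacing $y$ by $y+\frac12x(y^*Hy)$ gives $y^*Hy=0$. This splits off $J_2$, and induction completes the case.

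*The case $k\ge\nu+2$.* By (L) and (C), it suffices to show that some multiple $I_N\otimes H$ is congruent to a constant matrix. A congruence over $\mathcal R_{\mathbb C}$ is enough, because $\rho$ turns it into a real congruence for $I_{2N}\otimes H$.

After passing to a multiple, the positive and negative bundles of $iH$ are trivial. There is then a continuous $Y_0$ with $Y_0\,iH\,Y_0^*=I_k\oplus(-I_k)$. Let $u$ be its unitary polar factor. For a suitable permutation matrix $P$, the function
$$
Y_1=(u^*\oplus u^*)P(Y_0\oplus Y_0)
$$
takes $iH\oplus iH$ to $\Sigma=I_{2k}\oplus(-I_{2k})$ by congruence. It is null-homotopic, because $P$ is connected to $I$ in the unitary group and $u^*Y_0$ is positive definite.

The determinant of $H$ is a self-adjoint unit of $\mathcal R$, hence a constant. So $|\det Y_1|$ is constant. After multiplying $Y_1$ by a continuous scalar function of constant modulus, we have $\det Y_1=1$, and $\Sigma$ is replaced by $c\Sigma$ with a constant $c>0$.

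A null-homotopic map into $SL_{4k}(\mathbb C)$ is a finite product of maps close to $I$. By Gaussian elimination, it is a product of elementary matrices with continuous entries. Approximating these entries by trigonometric polynomials gives $Y\in SL_{4k}(\mathcal R_{\mathbb C})$ with
$$
\|H_1-c\Sigma\|<c,\qquad H_1=Y(iH\oplus iH)Y^* .
$$
Lemma 3 applies to $H_1$ and $\Sigma$. Its factor $L$ is invertible over $\mathcal R_{\mathbb C}$ because $H_1$ is. This gives the required congruence. $\square$

## Appendix C. Proof of Theorem 4

Clearly (c) implies (b). Also, (b) implies (a), by Theorem 2 and additivity of the winding numbers. Example 2 shows that one copy need not suffice in the plane. We prove that (a) implies (c).

Let $\mathcal K$ be the field of fractions of $\mathcal R$, and let $\mathfrak p$ range over the primes of height one. A *lattice* is a finitely generated submodule which spans a given $\mathcal K$-vector space. For a realization over $\mathcal K$, call a lattice in the state space *adapted* if it is $A$-invariant, contains the columns of $B$, and is mapped by $C$ into vectors over $\mathcal R$. We use the same term over $\mathcal R_{\mathfrak p}$. A basis of a free adapted lattice yields a finite range realization.

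We need one fact from commutative algebra [27, Chapter VII, §4]. Suppose that local lattices $\Lambda_{\mathfrak p}$ agree with the localizations of a fixed lattice for all but finitely many $\mathfrak p$. Then $\bigcap_{\mathfrak p}\Lambda_{\mathfrak p}$ is a reflexive lattice with these localizations. If $\nu\le2$, it is projective, and hence free [25]. It is adapted if all $\Lambda_{\mathfrak p}$ are, because $\mathcal R=\bigcap_{\mathfrak p}\mathcal R_{\mathfrak p}$.

*Step 1: a minimal realization for $\nu\le2$* (compare [9]). Reduce the given realization to a minimal one over $\mathcal K$. Its order is the generic rank of the Hankel matrix, which is $n$.

The columns of $A^jB$, $j\ge0$, generate an adapted lattice. It is finitely generated by the Cayley–Hamilton theorem for the original realization. The intersection of its localizations is free and adapted, and gives a finite range realization of order $n$. Since the McMillan degree is $n$ at every $\sigma$, this realization is minimal, and hence Hurwitz, everywhere.

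From now on the realization is minimal and has finite range. By Cramer's rule, there is $d=d^*\in\mathcal R$, positive on the torus, such that $d\Theta^{\pm1}$ have finite range.

*Step 2: clearing denominators in any dimension.* The algebra of real-valued trigonometric polynomials modulo $d$ has dimension less than $\nu$ and has no real points. By Mahé's theorem [28], in a finitely generated $\mathbb R$-algebra without real points, $-1$ is a sum of squares whose number is bounded in terms of the dimension. Hence $d$ divides $1+\gamma$, where
$$
\gamma=x_1^2+\dots+x_l^2,
$$
the $x_j$ are real-valued trigonometric polynomials, and $l$ depends only on $\nu$. Increase $l$ so that $M=2^l\ge\nu+2$.

Apply Lemma 2 with $S=\sum_jx_j\Gamma_j$, using (4), and take the real form. With $N_\nu=4M$, this gives a real finite range realization of $I_{N_\nu}\otimes F$. Its CCR matrix is invertible over $\mathcal R$.

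*Step 3: fewer copies for $\nu\le2$.* Take $N=\nu$ copies of the realization, and equip $\mathcal K^{Nn}$ with the form $x^*(I_N\otimes\Theta)^{-1}y$. The lattices
$$
\Lambda^0=\mathcal R^{Nn},\qquad \Lambda^1=(I_N\otimes\Theta)\mathcal R^{Nn}
$$
are dual to each other, and both are adapted by (4). We choose adapted local lattices such that $\Lambda_{\mathfrak p}$ is dual to $\Lambda_{\mathfrak p^*}$.

If $d\notin\mathfrak p$, take $\Lambda^0_{\mathfrak p}=\Lambda^1_{\mathfrak p}$. If $d\in\mathfrak p\ne\mathfrak p^*$, use $\Lambda^0$ at one prime of the pair and $\Lambda^1$ at the other.

The remaining case is $d\in\mathfrak p=\mathfrak p^*$. It does not occur for $\nu=1$. Indeed, the roots $\zeta,\bar\zeta$ of a generator of $\mathfrak p$ would be permuted by inversion, so they would lie on the unit circle, where $d>0$.

Let $\nu=2$, and let $\kappa$ be the residue field at $\mathfrak p$. It has transcendence degree one. The involution on $\kappa$ is nontrivial, since otherwise $z_1^2=z_2^2=1$. Write $\kappa=\kappa_0(\tau)$, where $\kappa_0$ is the fixed field and $\tau^*=-\tau$.

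We claim that $\tau^2>0$ for every ordering of $\kappa_0$. Otherwise $\kappa$ embeds in the complexification of a real closed field, with $*$ acting as conjugation. Then $(z_1,z_2)$ is a zero of $d$ on the torus over that field. By Tarski's transfer principle, $d$ has a zero on $\mathbb T^2$, which is a contradiction.

By (W), the equation $u^2+v^2-\tau^2w^2=0$ has a nontrivial solution in $\kappa_0$. Here $v\ne0$, because $\tau\notin\kappa_0$. Thus $x=(u+\tau w)/v$ satisfies $xx^*=-1$.

Lift $x$ to $\mathcal R_{\mathfrak p}$ and put $e=1+xx^*$. Replacing $x$ by $x(1+e/2)$ replaces $e$ by $e^2(3+e)/4$. After finitely many such steps, $d$ divides $1+xx^*$ in $\mathcal R_{\mathfrak p}$. Lemma 2, with $M=1$ and $S=x$, now gives the adapted self-dual lattice $\Lambda_{\mathfrak p}=T^{-1}\mathcal R_{\mathfrak p}^{2n}$.

The intersection of the chosen local lattices is free and adapted. Its Gram matrix is invertible over every $\mathcal R_{\mathfrak p}$, and hence over $\mathcal R$. So, for $\nu\le2$, the function $I_\nu\otimes F$ has a finite range realization whose CCR matrix is invertible over $\mathcal R$.

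*Step 4: making the CCR matrix constant.* Consider the realization of $I_N\otimes F$ from Step 2 or Step 3, with CCR matrix $H$ of order $Nn$. It is similar over $\mathcal K$ to $N$ copies of the original one. Therefore it is Hurwitz and satisfies (1), and it is minimal by Lemma 1.

The positive bundle of $iH$ is thus isomorphic to $E_+(I_N\otimes F)$. By (a) and Theorem 1, it is stably trivial. Lemma 4 applies in each of the following cases:

* $\nu=1$ and $N=1$;
* $\nu=2$, $N=2$ and $n\ge4$;
* $\nu\ge3$ and $N=N_\nu$ from Step 2.

For $\nu=n=2$, apply the second case to $F\oplus F$.

Lemma 4 provides a change of state variables, invertible over $\mathcal R$, which makes the CCR matrix constant. The resulting quadruple is a stable finite range quantum network with transfer function $I_N\otimes F$. $\blacksquare$
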